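# Limit Theory for the Adaptive Ridge in Heteroscedastic Regression without Negative Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit laws of the adaptive ridge (AR) estimators in a linear model with log-linear variance. The noise needs only a finite variance and a bounded density near zero. The initial estimators are jointly asymptotically normal for every design if and only if the logarithmic potential of the noise is differentiable at the origin. The limit contains a term that is missing from the existing theory. We also identify the joint limit of any finite number of iterates. For diverging penalties, we prove that the iteration converges and that an oracle expansion holds uniformly over all iterations.

## 1. Introduction

We study the regression model
$$Y_i=X_i^T\alpha_0+e^{Z_i^T\beta_0/2}\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with deterministic covariates $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ and fixed $p,q$. Harvey (1976) [7] estimated $\beta_0$ by regressing the logarithms of squared residuals on $Z_i$. Ho and Masuda (2024) [8] combined this step with the adaptive ridge of Frommlet and Nuel (2016) [6], obtaining closed-form updates that alternate between the mean and the variance.

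The main results of [8], Theorems 3.5 and 3.8 there, give every rate slower than $\sqrt n$ for the variance parameter. They require all positive moments of the noise and an unverified bound on inverse moments of the residuals of each iterate. Their distributional statements for this parameter also require $\mathbb E|\epsilon_1|^{-1-\varsigma}<\infty$ for some $\varsigma>0$, which excludes normal noise. The weak limits of the iterates in sparse models are not identified. Removing the negative moment condition and constructing confidence sets are left as open problems.

Several ingredients of a solution are classical. Carroll and Ruppert (1982) [1] showed that estimated weights can be as good as known ones. Randles (1982) [12] expressed the effect of a plug-in estimator through the derivative of an expectation. Davidian and Carroll (1987) [5] observed that the preliminary mean estimator can affect variance estimation under asymmetric errors, and warned about small residuals in the logarithmic method. Chen, Cheng and Peng (2009) [2] avoid the singularity by an offset inside the logarithm. Kolar and Sharpnack (2012) [11] obtain oracle properties for a different, pseudolikelihood estimator. The limit of the AR iteration, called the broken adaptive ridge (BAR), was analysed by Dai et al. (2018) [4] for homoscedastic regression and by Cubadda et al. (2026) [3] for vector autoregressions. Neither of these two recursions involves logarithms of residuals.

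This paper treats the unmodified scheme of [8] and strengthens its theory in three ways.

1. We remove the residual assumption, the negative moment condition and all moments beyond the second. We give necessary and sufficient conditions for the rate $\sqrt n$ and for joint asymptotic normality of the initial estimators.
2. We find the joint limit of the iterates, for vanishing, bounded and diverging penalties. The covariance stated in [8] is valid for symmetric noise with a density continuous at zero, as their simulations suggested. For skewed noise it needs a correction, even under their hypotheses.
3. For diverging penalties the results hold simultaneously for all iterations. This covers the BAR and every data-dependent stopping rule, and it yields confidence sets.

The main difficulty is that one very small residual can ruin the variance estimate, while the residuals depend on the logarithms of all earlier residuals. We compare the algorithm with an auxiliary recursion that does not see the values of the small errors. Those errors then keep the auxiliary residuals away from zero, by more than the distance between the two recursions.

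Section 2 defines the estimators, and Section 3 states the results. Section 4 works out examples, and Section 5 discusses what remains open. Proofs are in the Appendices.

## 2. The Adaptive Ridge Estimators

We write $\|\cdot\|$ for Euclidean and operator norms, and $\xrightarrow{\mathcal L}$ for convergence in law. Put
$$\sigma_i=e^{Z_i^T\beta_0/2},\quad w_i=X_i/\sigma_i,\quad z_i=(Z_i^T,1)^T,\quad c_0=\mathbb E\log\epsilon_1^2,\quad \beta_0^*=(\beta_0^T,c_0)^T.$$
Let $X$ and $Z^*$ have rows $X_i^T$ and $z_i^T$. Let $L_n(\alpha)$ have entries $\log(Y_i-X_i^T\alpha)^2$, let $D_n(\beta)=\operatorname{diag}(e^{Z_i^T\beta/2})$, and let $T(x)=\operatorname{diag}(x_j^{-2})$.

The tuning matrices $\Psi_n$, $\Omega_n$, $\Lambda_n=\operatorname{diag}(\lambda_{nj})$ and $\Gamma_n=\operatorname{diag}(\gamma_{nj})$ are deterministic, diagonal and nonnegative. The scheme of [8] starts from
$$\tilde\alpha^{(0)}_n=(X^TX+\Psi_n)^{-1}X^TY,\qquad \tilde\beta^{*(0)}_n=(Z^{*T}Z^*+\Omega_n)^{-1}Z^{*T}L_n(\tilde\alpha_n^{(0)})\tag{2.1}$$
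and continues by
$$\begin{aligned}\tilde\alpha_n^{(k+1)}&=\{X^TD_n^{-2}(\tilde\beta_n^{(k)})X+\Lambda_nT(\tilde\alpha_n^{(k)})\}^{-1}X^TD_n^{-2}(\tilde\beta_n^{(k)})Y,\\ \tilde\beta_n^{*(k+1)}&=\{Z^{*T}Z^*+\Gamma_nT(\tilde\beta_n^{*(k)})\}^{-1}Z^{*T}L_n(\tilde\alpha_n^{(k+1)}).\end{aligned}\tag{2.2}$$
Here $\tilde\beta_n^{(k)}$ consists of the first $q$ entries of $\tilde\beta_n^{*(k)}$. The scaled errors are
$$u_n^{(k)}=\sqrt n(\tilde\alpha_n^{(k)}-\alpha_0),\qquad v_n^{(k)}=\sqrt n(\tilde\beta_n^{*(k)}-\beta_0^*).$$

In penalty weights we set $0/0=0$ and $\lambda/0=\infty$ for $\lambda>0$. An infinite weight constrains its coordinate to zero. The scheme is undefined once a residual vanishes, so each result below includes the assertion that the iterates concerned exist with probability tending to one.

## 3. Main results

### 3.1. Assumptions

**Assumption 3.1.** The covariates are uniformly bounded, and
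$$\frac1n\sum_iX_iX_i^T\to\Sigma,\qquad \frac1n\sum_i\sigma_i^{\pm2}X_iX_i^T\to\Sigma_\pm,\qquad \Sigma_{Z,n}:=\frac1n\sum_iz_iz_i^T\to\Sigma_Z,$$
with positive definite limits. Also $B_{n\pm}:=n^{-1}\sum_i\sigma_i^{\pm1}z_iX_i^T\to B_\pm$.

**Assumption 3.2.** The errors are i.i.d. with mean zero and variance one. For some $x_0>0$, the restriction of their law to $[-x_0,x_0]$ has a bounded density $f$.

**Assumption 3.3.** $\Psi_n/\sqrt n\to\Psi_0$, $\Omega_n/\sqrt n\to\Omega_0$, and $\Lambda_n,\Gamma_n=o(\sqrt n)$.

The limits $B_\pm$ do not appear in [8]. They always exist along subsequences and serve only to name the limit law. Outside $[-x_0,x_0]$ the noise may have atoms.

Define
$$m(t)=\mathbb E\log(\epsilon_1-t)^2,\qquad h_n=\mathbb E[\epsilon_1^{-1};|\epsilon_1|>n^{-1/2}],\qquad \kappa_n=1+|h_n|\,\|B_{n-}\|.$$
Assumption 3.2 gives $\kappa_n=O(\log n)$. Asymptotic normality will be governed by the condition

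**(D)** The logarithmic potential $m$ is differentiable at $0$. In this case put $h=-m'(0)/2$.

By Lemma A.1, (D) implies $\kappa_n=O(1)$. The same lemma shows that (D) holds if $f$ is continuous at $0$ and the principal value $\lim_{\delta\downarrow0}\mathbb E[\epsilon_1^{-1};|\epsilon_1|>\delta]$ exists and is finite, and that $h$ then equals this value. In particular, (D) holds if $f$ is Hölder continuous at $0$. It holds with $h=0$ if the noise is symmetric and $f$ is continuous at $0$.

### 3.2. Asymptotic results for the initial estimators

Put $e_i=\log\epsilon_i^2-c_0$, $\nu=\mathbb Ee_1^2<\infty$ and $\rho=\mathbb E[\epsilon_1e_1]$. By the Lindeberg theorem,
$$\Pi_n=(\Pi_n^+,\Pi_n^X,\Pi_n^Z):=\frac1{\sqrt n}\sum_i(\sigma_iX_i\epsilon_i,\ w_i\epsilon_i,\ z_ie_i)$$
converges in law to a centred normal vector $\Pi=(\Pi^+,\Pi^X,\Pi^Z)$ with covariance
$$\begin{pmatrix}\Sigma_+&\Sigma&\rho B_+^T\\ \Sigma&\Sigma_-&\rho B_-^T\\ \rho B_+&\rho B_-&\nu\Sigma_Z\end{pmatrix}.$$
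As usual for ridge estimators (Knight and Fu (2000) [10]), $u_n^{(0)}\xrightarrow{\mathcal L}U^{(0)}:=\Sigma^{-1}(\Pi^+-\Psi_0\alpha_0)$.

**Theorem 3.4.** *Let Assumptions 3.1 to 3.3 hold.*

*(a) We have*
$$v_n^{(0)}=-2h_n\Sigma_{Z,n}^{-1}B_{n-}u_n^{(0)}+O_p(1)=O_p(\kappa_n),$$
*and $v_n^{(0)}$ is tight if and only if $\kappa_n$ is bounded. If $f$ has one-sided limits at $0$, then*
$$v_n^{(0)}/\log n\xrightarrow{\mathcal L}\{f(0-)-f(0+)\}\Sigma_Z^{-1}B_-U^{(0)}.\tag{3.1}$$

*(b) Under (D), $(u_n^{(0)},v_n^{(0)})\xrightarrow{\mathcal L}(U^{(0)},V^{(0)})$, where*
$$V^{(0)}=\Sigma_Z^{-1}\big(\Pi^Z-2hB_-U^{(0)}-\Omega_0\beta_0^*\big).\tag{3.2}$$

*(c) Consider the two-group design: $p=q=1$, $X_i=Z_i=1$ for odd $i$, $X_i=Z_i=0$ for even $i$, $\beta_0=0$, and all tuning matrices zero. If $(u_n^{(0)},v_n^{(0)})$ has a normal limit in this design, then (D) holds.*

When $\Omega_0=0$ and $hB_-=0$, the law of (3.2) is $N(0,\nu\Sigma_Z^{-1})$, which is the limit stated in [8, Theorem 3.5]. Section 4 shows that the term $2hB_-U^{(0)}$ cannot be omitted in general.

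### 3.3. Notation for sparse models

For either parameter, $\star$ denotes the indices of the nonzero true coefficients and $\circ$ the remaining indices. As subscripts, these symbols select subvectors and submatrices. A coordinate whose entry in $\Lambda_n$ or $\Gamma_n$ is zero for all $n$ may be counted in $\star$. The results therefore include the unpenalized iteration of Harvey's method.

When $\lambda_{nj}\to\lambda_j\in[0,\infty]$ and $\gamma_{nj}\to\gamma_j\in[0,\infty]$ on $\circ$, we define diagonal matrices $P(u)$ and $Q(v)$. Their entries vanish on $\star$, and on $\circ$ they equal $\lambda_j/u_j^2$ and $\gamma_j/v_j^2$ respectively.

### 3.4. Asymptotic results for the iterated estimators

**Theorem 3.5.** *Let Assumptions 3.1 to 3.3 hold, and fix $k\ge1$.*

*(a) If the nonzero entries of $\Lambda_{n\circ}$ and $\Gamma_{n\circ}$ are bounded away from zero, then $u_n^{(k)}=O_p(1)$ and $v_n^{(k)}=O_p(\kappa_n)$.*

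*(b) Suppose that (D) holds and that the limits $\lambda_j,\gamma_j\in[0,\infty]$ exist on $\circ$. If some $\gamma_j=0$, suppose also that $\nu>\rho^2$. Then $(u_n^{(l)},v_n^{(l)})_{l\le k}\xrightarrow{\mathcal L}(U^{(l)},V^{(l)})_{l\le k}$, where for $l\ge1$*
$$\begin{aligned}U^{(l)}&=\{\Sigma_-+P(U^{(l-1)})\}^{-1}\Pi^X,\\ V^{(l)}&=\{\Sigma_Z+Q(V^{(l-1)})\}^{-1}(\Pi^Z-2hB_-U^{(l)}).\end{aligned}\tag{3.3}$$

The inequality $\nu>\rho^2$ fails only if $\log\epsilon_1^2$ is almost surely affine in $\epsilon_1$. In that case the noise takes at most three values.

**Remark 3.6.** A bounded density near zero is the condition by which [8] motivates its inverse moment assumptions, but it is not a consequence of them. Theorems 3.4(b) and 3.5(b) remain true, with $h=\mathbb E[1/\epsilon_1]$, if the density condition and (D) are replaced by $\mathbb E|\epsilon_1|^{-1-\varsigma}<\infty$ and [8, Assumption 3.4]. The latter says that, for each $k$ and some $a\in(0,1)$, the moments $\mathbb E|Y_i-X_i^T\tilde\alpha_n^{(k)}|^{-a}$ are bounded over $i$ and large $n$. The proof is at the end of Appendix B.

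For diverging penalties, the number of iterations need not be fixed. Write $W=(\Sigma_-)_{\star\star}$, $G=(\Sigma_Z)_{\star\star}$ and $B=(B_-)_{\star\star}$.

**Theorem 3.7.** *Let Assumptions 3.1 to 3.3 hold, with $\lambda_{nj}\to\infty$ and $\gamma_{nj}/\kappa_n^2\to\infty$ on $\circ$.*

*(a) With probability tending to one, all iterates exist and converge as $k\to\infty$, and the limit vanishes exactly on $\circ$ among the penalized coordinates. Moreover, $\sup_k\|u_n^{(k)}\|=O_p(1)$ and $\sup_k\|v_n^{(k)}\|=O_p(\kappa_n)$.*

*(b) There are $N_n=O_p(1)$ such that, for all $k\ge0$ and $j\in\circ$,*
$$|u_{nj}^{(k+1)}|\le\frac{N_n}{\lambda_{nj}}|u_{nj}^{(k)}|^2,\qquad |v_{nj}^{(k+1)}|\le\frac{N_n\kappa_n}{\gamma_{nj}}|v_{nj}^{(k)}|^2.$$

*(c) Suppose (D) holds. Let $\hat u_n,\hat v_n$ vanish on $\circ$, with $\hat u_{n\star}=W^{-1}\Pi^X_{n\star}$ and $\hat v_{n\star}=G^{-1}(\Pi^Z_{n\star}-2hB\hat u_{n\star})$. Then*
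$$\sup_{1\le k\le\infty}\big(\|u_n^{(k)}-\hat u_n\|+\|v_n^{(k)}-\hat v_n\|\big)=o_p(1).\tag{3.4}$$
*Hence, for any data-dependent $k_n\in\{1,2,\dots,\infty\}$, the vector $(u_{n\star}^{(k_n)},v_{n\star}^{(k_n)})$ is asymptotically centred normal with covariance*
$$\begin{pmatrix}W^{-1}&(\rho-2h)W^{-1}B^TG^{-1}\\ (\rho-2h)G^{-1}BW^{-1}&\ \nu G^{-1}+4h(h-\rho)G^{-1}BW^{-1}B^TG^{-1}\end{pmatrix}.\tag{3.5}$$

Parts (a) and (b) show that the shrinkage ratios of [8, Theorem 3.11] tend to zero uniformly in $k$, and that the null coefficients decay doubly exponentially. Without its negative moment condition, that theorem needs polynomial growth of $\gamma_{nj}$. Here $\gamma_{nj}/\log^2n\to\infty$ always suffices, and under (D) so does $\gamma_{nj}\to\infty$.

The constants in (3.5) can be estimated without further smoothness.

**Proposition 3.8.** *Let Assumptions 3.1, 3.2 and (D) hold. Let $\hat\epsilon_i=e^{-Z_i^T\hat\beta/2}(Y_i-X_i^T\hat\alpha)$ for any $\sqrt n$-consistent $(\hat\alpha,\hat\beta)$. Then*
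$$\hat h=\frac1n\sum_i\frac{\hat\epsilon_i}{\hat\epsilon_i^2+n^{-1/3}}$$
*is consistent for $h$. The sample variance of $\log(\hat\epsilon_i^2+n^{-1/3})$ and its sample covariance with $\hat\epsilon_i$ are consistent for $\nu$ and $\rho$.*

The BAR identifies $\star$, and $W,G,B$ have consistent plug-in estimates. Wald sets based on (3.5) therefore have asymptotically exact coverage whenever the relevant block is nonsingular.

## 4. Examples

**Symmetric noise.** The standardized normal, Laplace and $t(3)$ laws satisfy Assumption 3.2 and (D) with $h=0$. These are the three families simulated in [8]. None has the negative moment required there, and $t(3)$ also lacks the positive moments.

**Skewed noise.** In the two-group design, $U^{(0)}\sim N(0,2)$ and $\Sigma_Z^{-1}B_\pm=(1,0)^T$. Thus (3.2) gives
$$\sqrt n(\tilde\beta_n^{(0)}-\beta_0)\xrightarrow{\mathcal L}N\big(0,\ 4\nu+8h(h-\rho)\big),$$
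whereas [8] gives variance $4\nu$. Let $\epsilon_1$ equal $2$ with probability $1/5$ and $-1/2$ with probability $4/5$. Then
$$h=-\tfrac32,\qquad \rho=\tfrac45\log4,\qquad \nu=\tfrac{16}{25}\log^24,$$
and the two variances are about $36.2$ and $4.9$.

Now add a small independent centred uniform variable to the noise and restandardize. The constants change arbitrarily little, and the noise has a bounded density with compact support away from zero. Every $\tilde\alpha_n^{(k)}$ is the mean of the odd-numbered responses, so all residuals have uniformly bounded densities.

All hypotheses of [8, Theorems 3.5 and 3.8] then hold, but their distributional conclusions for the variance parameter do not. The discrepancy comes from the term $M_{1,n}$ in their Appendix A. It is of order $n^{-1/2}$ and is treated there as negligible.

**A jump at zero.** With $a=\sqrt{3/2}$, let the noise be uniform on $(-a,0)$ with probability $2/3$ and uniform on $(0,2a)$ otherwise. In the same design, (3.1) gives
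$$\frac{\sqrt n}{\log n}(\tilde\beta_n^{(0)}-\beta_0)\xrightarrow{\mathcal L}N(0,1/3).$$
Assumptions 3.1 to 3.4 of [8] hold here too. Their negative moment condition therefore cannot simply be deleted, and the logarithm in our general rate is unavoidable.

## 5. Discussion and Concluding Remarks

Under (D), the logarithmic singularity affects the limit only through the constant $h$. Under an oracle tuning, one iteration already attains the limit law, and further iterations do not disturb it.

Two restrictions remain. For bounded penalties we treat only fixed $k$, since uniformity would require a stability theory for the recursion (3.3). We also keep $p$ and $q$ fixed, as in [8], and we have not determined how fast they may grow.

## Appendix A. Proof of Theorem 3.4

Throughout the appendices, $n$ is sufficiently large and $C$ denotes constants independent of $n,i,k$. We abbreviate $u_n^{(k)},v_n^{(k)}$ to $u_k,v_k$. Put
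$$r_i(u)=\epsilon_i-\frac{w_i^Tu}{\sqrt n},\qquad \eta_n(u)=\frac1{\sqrt n}\sum_iz_i\{\log r_i(u)^2-c_0\}.$$
Then (2.1) reads
$$u_0=\Big(\frac{X^TX+\Psi_n}n\Big)^{-1}\Big(\Pi_n^+-\frac{\Psi_n\alpha_0}{\sqrt n}\Big),\qquad v_0=\Big(\Sigma_{Z,n}+\frac{\Omega_n}n\Big)^{-1}\Big(\eta_n(u_0)-\frac{\Omega_n\beta_0^*}{\sqrt n}\Big).\tag{A.1}$$
Call $u$ *safe* if $\min_i|r_i(u)|\ge n^{-2}$.

**Lemma A.1.** *Let $g_n(s)=\sqrt n\{m(s/\sqrt n)-m(0)\}$. On every compact interval, the functions $g_n(s)+2h_ns$ are uniformly bounded and differ by $O(n^{-1/2})$ from an equicontinuous sequence. They tend to zero uniformly there if $f$ is continuous at $0$. Condition (D) holds if and only if $g_n$ converges locally uniformly to a linear function, which is then $-2hs$.*

*Proof.* Set
$$\varphi_s(y)=\log(1-s/y)^2+(2s/y)1\{|y|>1\}.$$
For $|s|\le S$ and $|y|\ge2S+1$ we have $|\varphi_s(y)|\le C/y^2$. Since the logarithm is locally integrable, $s\mapsto\varphi_s$ is continuous into $L^1(\mathbb R)$. Also $\int\varphi_s=0$, because the second term is odd and the integral of the first over $[-t,t]$ is
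$$2\int_t^{t+s}\log y\,dy-2\int_{t-s}^t\log y\,dy\to0\qquad(t\to\infty).$$
Splitting at $|\epsilon_1|=x_0$ gives, uniformly in $|s|\le S$,
$$g_n(s)+2h_ns=\sqrt n\,\mathbb E\varphi_s(\sqrt n\epsilon_1)=\int_{|y|\le x_0\sqrt n}\varphi_s(y)f(y/\sqrt n)\,dy+O(n^{-1/2}).$$
This proves boundedness and equicontinuity. If $f$ is continuous at $0$, the integral tends to $f(0)\int\varphi_s=0$, and equicontinuity makes the convergence uniform.

Clearly (D) implies $g_n(s)\to-2hs$ locally uniformly. For the converse, given small $t\ne0$, take $n=\lceil t^{-2}\rceil$ and $s=t\sqrt n$. Then $1\le|s|\le2$ and $\{m(t)-m(0)\}/t=g_n(s)/s$. ∎

Let $\ell_n(x)=\log\max(x^2,n^{-4})$ and $m_n(t)=\mathbb E\ell_n(\epsilon_1-t)$. Define the deterministic function
$$H_n(u)=\frac1{\sqrt n}\sum_iz_i\{m_n(w_i^Tu/\sqrt n)-m_n(0)\}.$$

**Lemma A.2.** *On any fixed ball $\mathcal U$, the function $H_n$ is $(C\log n)$-Lipschitz and $H_n(u)=-2h_nB_{n-}u+O(1)$ uniformly. Under (D), $H_n(u)\to-2hB_-u$ uniformly on $\mathcal U$. Moreover, whether or not (D) holds,*
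$$\sup_{u\in\mathcal U,\ u\text{ safe}}\|\eta_n(u)-\Pi_n^Z-H_n(u)\|=O_p\big(n^{-1/4}\sqrt{\log n}\big).\tag{A.2}$$

*Proof.* For $|t|\le x_0/2$, the density bound gives $\mathbb E|\ell_n'(\epsilon_1-t)|\le C\log n$ and $|m_n(t)-m(t)|\le Cn^{-2}$. The first bound yields the Lipschitz property. The second gives
$$H_n(u)=\frac1n\sum_iz_ig_n(w_i^Tu)+O(n^{-3/2}),\tag{A.3}$$
and Lemma A.1 yields both expansions of $H_n$.

With probability $1-O(1/n)$, the point $0$ is safe. On that event, for safe $u$, the vector in (A.2) equals
$$\frac1{\sqrt n}\sum_iz_i(\Delta_i-\mathbb E\Delta_i),\qquad \Delta_i=\ell_n(\epsilon_i-t_i)-\ell_n(\epsilon_i),\quad t_i=\frac{w_i^Tu}{\sqrt n}.$$
We bound this process on all of $\mathcal U$. First, $|\Delta_i|\le2\log(1+n^2|t_i|)\le C\log n$. Second, $|\Delta_i|\le|\log(1-t_i/\epsilon_i)^2|$, so
$$\mathbb E\Delta_i^2\le C|t_i|\int_{\mathbb R}\big(\log|1-1/y|\big)^2dy+Ct_i^2\le Cn^{-1/2}.$$
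By Bernstein's inequality, at a fixed $u$ each coordinate exceeds $xn^{-1/4}\sqrt{\log n}$ in absolute value with probability at most $2n^{-x^2/C}$, for fixed $x$ and large $n$. The process is $Cn^2$-Lipschitz. A union bound over an $n^{-3}$-net of size $O(n^{3p})$, with $x$ large, proves (A.2). ∎

*Proof of Theorem 3.4.* By (A.1), $r_i(u_0)$ is a deterministic multiple $1+O(1/n)$ of $\epsilon_i$ plus a variable independent of $\epsilon_i$. On $\{\|u_0\|\le M\}$, the inequality $|r_i(u_0)|<n^{-2}$ forces $|\epsilon_i|\le x_0$. The intersection of these events therefore has probability at most $Cn^{-2}$. Since $u_0$ is tight, it is safe with probability tending to one. Lemma A.2 and (A.1) now give (b) and the expansion in (a).

Suppose $\kappa_n\to\infty$ along a subsequence. Pass to a further subsequence on which $B_{n-}/\|B_{n-}\|\to B'\ne0$. As $U^{(0)}$ is nondegenerate, $B'U^{(0)}\ne0$ almost surely, and $v_0$ is not tight. If $f$ has one-sided limits, then
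$$h_n=\int_{n^{-1/2}}^{x_0}\frac{f(x)-f(-x)}x\,dx+O(1)=\tfrac12\{f(0+)-f(0-)+o(1)\}\log n,$$
which gives (3.1).

For (c), note that $B_{n-}$ is the first column of $\Sigma_{Z,n}$. By (A.3), the first coordinate of $v_0$ is
$$(\Sigma_{Z,n}^{-1}\Pi_n^Z)_1+g_n(u_0)+o_p(1).$$
Let $(U,V)$ be the normal limit of $u_0$ and this coordinate. By (a), $h_n$ is bounded. By Lemma A.1 and the Arzelà–Ascoli theorem, every subsequence of $g_n$ has a further subsequence converging locally uniformly to a continuous $g$ with $g(0)=0$.

Then $(U,V)$ has the law of $(U^{(0)},(\Sigma_Z^{-1}\Pi^Z)_1+g(U^{(0)}))$. Hence, for almost every $s$,
$$g(s)=\mathbb E[V\mid U=s]-\mathbb E[(\Sigma_Z^{-1}\Pi^Z)_1\mid U^{(0)}=s].$$
The right side is affine and does not depend on the subsequence. Thus $g_n$ converges locally uniformly to a linear function, and (D) follows. ∎

## Appendix B. Proof of Theorem 3.5

### B.1. The scaled recursion

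For $A\succ0$ and diagonal $\Theta$ with entries in $[0,1]$, put
$$R(A,\Theta)=(\Theta A+I-\Theta)^{-1}\Theta.$$
The inverse exists. Indeed, a null vector $x$ vanishes outside $J=\{j:\Theta_{jj}>0\}$ and satisfies $(A_{JJ}+\Theta_{JJ}^{-1}-I)x_J=0$, so $x=0$. The matrix $R(A,\Theta)$ is $(A+\Theta^{-1}-I)^{-1}$, with our convention on infinite weights.

Being smooth, $R$ is Lipschitz and bounded by some $K\ge1$ when the eigenvalues of $A$ lie in a fixed compact subinterval of $(0,\infty)$. We choose an interval whose interior contains the spectra of $\Sigma_-$ and $\Sigma_Z$.

Let $\theta(x,\lambda)=x^2/(x^2+\lambda)$, with $\theta(x,0)=1$ and $\theta(x,\infty)=0$. For $0<\lambda<\infty$,
$$|\theta(x,\lambda)-\theta(x',\lambda)|\le\frac{2|x-x'|}{\sqrt{x^2+\lambda}}.\tag{B.1}$$
This is trivial if the right side is at least one. Otherwise, use $|\partial_t\theta(t,\lambda)|\le(t^2+\lambda)^{-1/2}\le2(x^2+\lambda)^{-1/2}$ for $t$ between $x$ and $x'$.

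Put $a=\sqrt n\alpha_0$ and $\Theta^\alpha(u)=\operatorname{diag}\theta(a_j+u_j,\lambda_{nj})$. Let $\mu^\alpha(u)$ have entries $\lambda_{nj}a_j/(a_j+u_j)^2$ when $a_j\ne0$, and zero otherwise. Define $\Theta^\beta(v)$ and $\mu^\beta(v)$ in the same way from $\beta_0^*$ and $\Gamma_n$. With $\zeta_i=(Z_i^T,0)^T$, let
$$A_n(v)=\frac1n\sum_ie^{-\zeta_i^Tv/\sqrt n}w_iw_i^T,\qquad \xi_n(v)=\frac1{\sqrt n}\sum_ie^{-\zeta_i^Tv/\sqrt n}w_i\epsilon_i.$$
Write $y=(u,v)$. The recursion (2.2) is exactly $y_{k+1}=F(y_k)$, where $F=(F_1,F_2)$ and
$$\begin{aligned}F_1(y)&=R(A_n(v),\Theta^\alpha(u))\{\xi_n(v)-\mu^\alpha(u)\},\\ F_2(y)&=R(\Sigma_{Z,n},\Theta^\beta(v))\{\eta_n(F_1(y))-\mu^\beta(v)\}.\end{aligned}\tag{B.2}$$
On balls of radius $\log^2n$, Assumption 3.3 and (B.1) give the following uniform bounds. Both vectors $\mu$ are $o(1)$, and the $\star$ entries of both matrices $\Theta$ are $1-o(1)$. All of these are $O(n^{-1/2})$-Lipschitz.

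### B.2. An auxiliary recursion

Set
$$\tau_n=n^{-1/2}\log n,\qquad \delta_n=n^{-1/5},\qquad \mathcal V=\{\|v\|\le\log^2n\}.$$
Let $\mathcal G$ be the $\sigma$-field generated by the censored errors $\epsilon_i1\{|\epsilon_i|>\tau_n\}$, $i\le n$. Define $\bar\xi_n$, $\bar\Pi_n^Z$ and $\bar u_0$ by replacing $\epsilon_i$ and $e_i$ in $\xi_n$, $\Pi_n^Z$ and $u_0$ with $\bar\epsilon_i=\mathbb E[\epsilon_i\mid\mathcal G]$ and $\bar e_i=\mathbb E[e_i\mid\mathcal G]$. We claim that
$$\sup_{\mathcal V}\big(\|\partial A_n\|+\|\partial\xi_n\|+\|\partial\bar\xi_n\|\big)=O_p(n^{-1/2}\log^2n),\tag{B.3}$$
$$\sqrt n\sup_{\mathcal V}\|\xi_n-\bar\xi_n\|+\sqrt n\|u_0-\bar u_0\|+\|\Pi_n^Z-\bar\Pi_n^Z\|=o_p(\delta_n).\tag{B.4}$$

On $\mathcal V$, the exponential weights are $1+O(n^{-1/2}\log^2n)$. Hence $\partial\xi_n(v)$ differs from $-n^{-1}\sum_i\epsilon_iw_i\zeta_i^T=O_p(n^{-1/2})$ by at most $Cn^{-3/2}\log^2n\sum_i|\epsilon_i|$. The same argument applies to $\bar\xi_n$, and $\|\partial A_n\|\le Cn^{-1/2}$. This proves (B.3). In particular,
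$$\sup_{\mathcal V}\big(\|A_n-\Sigma_-\|+\|\xi_n-\Pi_n^X\|\big)=o_p(1).\tag{B.5}$$

The variables $\epsilon_i-\bar\epsilon_i$ are i.i.d., centred, and bounded by $2\tau_n1\{|\epsilon_i|\le\tau_n\}$. Their first absolute moment is $O(\tau_n^2)$ and their variance is $O(\tau_n^3)$. Expanding the weights as before gives
$$\sup_{\mathcal V}\|\xi_n-\bar\xi_n\|+\|u_0-\bar u_0\|=O_p(\tau_n^{3/2}+\tau_n^2\log^2n).$$
Also $\mathbb E(e_i-\bar e_i)^2\le\mathbb E[e_i^2;|\epsilon_i|\le\tau_n]\le C\tau_n\log^2n$. These bounds prove (B.4).

Fix $M\ge1$. Let $\mathcal U=\{\|u\|\le K(M+1)\}$ and $\mathcal D=\mathcal U\times\mathcal V$. Let $\mathcal E_n$ be the event on which:

- $u_0$ is safe, and $\|u_0\|$, $\|\Pi_n^X\|$ and $\|\Pi_n^Z\|$ are at most $M$;
- the left side of (B.3) is at most $n^{-1/2}\log^3n$;
- the left sides of (A.2) and (B.4) are at most $\delta_n$.

Then $\lim_{M\to\infty}\liminf_n\mathbb P(\mathcal E_n)=1$. It suffices to argue on these events, and constants may now depend on $M$.

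Let $\bar F$ be (B.2) with $\xi_n$ replaced by $\bar\xi_n$ and $\eta_n(F_1(y))$ by $\bar\eta_n(\bar F_1(y))$, where
$$\bar\eta_n(u)=\bar\Pi_n^Z+H_n(u).$$
Define $\bar v_0$ by (A.1) with $\bar\eta_n(\bar u_0)$ in place of $\eta_n(u_0)$. Put $\bar y_0=(\bar u_0,\bar v_0)$ and $\bar y_{k+1}=\bar F(\bar y_k)$, resetting any term outside $\mathcal D$ to $0$. Each $\bar y_k$ is then $\mathcal G$-measurable and lies in $\mathcal D$. The next lemma shows that no reset occurs on $\mathcal E_n$.

We use the norm
$$|y|_n=\omega_n\|u\|+\|v\|,\qquad \omega_n=\sqrt n/\log^4n.$$
With an empty maximum equal to zero, define
$$\chi(y)=\frac1{\log n}+\max_{j\in\circ,\ \lambda_{nj}>0}\frac1{\sqrt{u_j^2+\lambda_{nj}}}+\max_{j\in\circ,\ \gamma_{nj}>0}\frac{\kappa_n}{\sqrt{v_j^2+\gamma_{nj}}}.$$

**Lemma B.1.** *There is a constant $C_1$ such that the following hold on $\mathcal E_n$, for all $y,y'\in\mathcal D$.*

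*(i) $\bar F(y)\in\mathcal D$ and $|\bar F(y)-\bar F(y')|_n\le C_1\chi(y)|y-y'|_n$.*

*(ii) $F_1(y)\in\mathcal U$ and $\omega_n\|F_1(y)-\bar F_1(y)\|\le C_1\delta_n$. If $F_1(y)$ is safe, then $\|F_2(y)\|\le C_1\kappa_n$, $F(y)\in\mathcal D$, and $|F(y)-\bar F(y)|_n\le C_1\delta_n$.*

*(iii) Both starting points lie in $\mathcal D$, with $\|v_0\|\le C_1\kappa_n$ and $|y_0-\bar y_0|_n\le C_1\delta_n$.*

*Proof.* The vectors $\xi_n-\mu^\alpha$ and $\bar\xi_n-\mu^\alpha$ have norm at most $M+1$, so both first components lie in $\mathcal U$. On $\mathcal U$, Lemma A.2 gives $\|\bar\eta_n\|\le C\kappa_n$, and $\|\eta_n-\bar\eta_n\|\le2\delta_n$ at safe points. As $\kappa_n=o(\log^2n)$, the bounds on the second components and the inclusions follow.

By (B.1), (B.3) and the Lipschitz properties of $R$ and $H_n$,
$$\begin{aligned}\|\bar F_1(y)-\bar F_1(y')\|&\le C\chi(y)\|u-u'\|+Cn^{-1/2}\log^3n\,\|v-v'\|,\\ \|\bar F_2(y)-\bar F_2(y')\|&\le C\chi(y)\|v-v'\|+C\log n\,\|\bar F_1(y)-\bar F_1(y')\|.\end{aligned}\tag{B.6}$$
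Multiply the first line by $\omega_n$. Since $\omega_nn^{-1/2}\log^3n=1/\log n\le\chi(y)$ and $\log n=o(\omega_n)$, we obtain (i).

For (ii), (B.4) gives $\|F_1-\bar F_1\|\le Cn^{-1/2}\delta_n$. When $F_1(y)$ is safe, we also have $\|F_2-\bar F_2\|\le C\delta_n+C\log n\,\|F_1-\bar F_1\|$. The same two estimates applied to (A.1) give (iii). ∎

### B.3. The residuals stay away from zero

**Lemma B.2.** *If $\bar u$ is $\mathcal G$-measurable with values in $\mathcal U$, then $\mathbb P(|r_i(\bar u)|\le t)\le Ct$ for all $i$ and $t>0$.*

*Proof.* We have $|w_i^T\bar u|/\sqrt n\le\tau_n/2$. On $\{|\epsilon_i|>\tau_n\}$ this gives $|r_i(\bar u)|\ge|\epsilon_i|/2$, so that event contributes at most $\mathbb P(|\epsilon_i|\le2t)\le Ct$.

On $\{|\epsilon_i|\le\tau_n\}$, the $i$th censored error is zero. There $\bar u$ coincides with a function of $(\epsilon_j)_{j\ne i}$. Conditioning on those variables bounds the remaining contribution by $2t\sup f$. ∎

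Let $K_n=\lceil2\log_2n\rceil$. Let $\mathcal E_n'$ be the part of $\mathcal E_n$ on which
$$\min_{k\le K_n}\min_i|r_i(\bar u_k)|\ge n^{-11/10},\qquad \frac1n\sum_i\frac1{|r_i(\bar u_{K_n})|}\le\log^2n.\tag{B.7}$$
By Lemma B.2, the first inequality fails with probability at most $CK_nn^{-1/10}$. The same lemma gives
$$\mathbb E\big[|r_i(\bar u_{K_n})|^{-1};\ |r_i(\bar u_{K_n})|\ge n^{-11/10}\big]\le C\log n.$$
Markov's inequality now yields $\mathbb P(\mathcal E_n\setminus\mathcal E_n')\to0$.

If $\omega_n\|u-\bar u_k\|\le n^{-1/8}$, the two sets of residuals differ by at most $Cn^{-9/8}\log^4n=o(n^{-11/10})$. Thus, on $\mathcal E_n'$ and for $k\le K_n$,
$$\omega_n\|u-\bar u_k\|\le n^{-1/8}\ \Longrightarrow\ |r_i(u)|\ge\tfrac12|r_i(\bar u_k)|\ \text{ for all }i,\text{ and }u\text{ is safe}.\tag{B.8}$$

Put $d_k=|y_k-\bar y_k|_n$. Whenever $y_k$ exists and lies in $\mathcal D$, Lemma B.1 gives
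$$\omega_n\|u_{k+1}-\bar u_{k+1}\|\le C_1\{\chi(y_k)d_k+\delta_n\}.\tag{B.9}$$
This bound does not require $u_{k+1}$ to be safe. Once safety has been deduced from it through (B.8), Lemma B.1 also gives
$$y_{k+1}\in\mathcal D,\qquad \|v_{k+1}\|\le C_1\kappa_n,\qquad d_{k+1}\le C_1\{\chi(y_k)d_k+\delta_n\}.\tag{B.10}$$

### B.4. Completion of the proof

Fix $k$, and suppose that $\chi(y_l)\le\log^2n$ for $l<k$. Any fixed power of $\log n$ times $\delta_n$ is $o(n^{-1/8})$. Induction using (B.8) to (B.10) therefore shows, on $\mathcal E_n'$, that for all $l\le k$,
$$u_l\in\mathcal U\text{ is safe},\qquad \|v_l\|\le C_1\kappa_n,\qquad d_l\le(C\log^2n)^{l+1}\delta_n.\tag{B.11}$$
Under the hypothesis of (a), $\chi\le C\log n$ everywhere. This proves (a).

For (b), we first show that almost surely $U_j^{(l)}\ne0$ whenever $\lambda_j=0$, and $V_j^{(l)}\ne0$ whenever $\gamma_j=0$. Let $J$ consist of $\star$ and the indices with $\lambda_j<\infty$. For $l\ge1$, the vector $U^{(l)}$ vanishes outside $J$. As long as the preceding $J$-coordinates are nonzero, (3.3) expresses it as a rational function of $\Pi$.

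Replace $\Pi$ by $t\Pi$ and let $t\to\infty$. We have $U^{(0)}/t\to\Sigma^{-1}\Pi^+$. Inductively the penalty weights on $J$ tend to zero, and
$$U_J^{(l)}/t\to\{(\Sigma_-)_{JJ}\}^{-1}\Pi_J^X\qquad(l\ge1).$$
All coordinates of these limits are almost surely nonzero. Hence none of the rational functions $U_j^{(l)}$, $j\in J$, vanishes identically on the linear support of $\Pi$. Their zero sets are therefore null.

If some $\gamma_j=0$, apply the same argument to $V^{(l)}$. The variable $e_i-\rho\epsilon_i$ is uncorrelated with $\epsilon_i$. Consequently the conditional covariance of $\Pi^Z$ given $(\Pi^+,\Pi^X)$ is at least $(\nu-\rho^2)\Sigma_Z\succ0$, and the corresponding leading terms are again almost surely nonzero.

We now prove joint convergence of $(\Pi_n,y_0,\dots,y_k)$ by induction on $k$. Appendix A covers $k=0$. Given convergence up to $k-1$, the nonvanishing just proved and $\kappa_n=O(1)$ imply $\chi(y_l)=O_p(1)$ for $l<k$. By (B.11), $u_k$ is tight, and safe with probability tending to one. Lemma A.2 gives
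$$\eta_n(u_k)=\Pi_n^Z-2hB_-u_k+o_p(1).\tag{B.12}$$
Insert (B.5) and (B.12) into (B.2). The function $\theta$ is continuous on $\mathbb R\times[0,\infty]$ except at $(0,0)$, which the limit almost surely avoids. The continuous mapping theorem yields (3.3). ∎

*Proof of Remark 3.6.* The bound (B.5) uses only two moments. It therefore suffices to establish (B.12) when $u_k=O_p(1)$, since the last induction then applies unchanged.

By Markov's inequality and a union bound, all $|\epsilon_i|$ and $|r_i(u_k)|$ exceed a fixed negative power of $n$ with probability tending to one. There are $O_p(n\tau_n^{1+\varsigma})$ indices with $|\epsilon_i|\le\tau_n$. Together they contribute $O_p(\sqrt n\,\tau_n^{1+\varsigma}\log n)=o_p(1)$ to $\eta_n(u_k)-\Pi_n^Z$. Uniformly over the other indices,
$$\log\frac{r_i(u_k)^2}{\epsilon_i^2}=-\frac{2w_i^Tu_k}{\sqrt n\,\epsilon_i}\{1+O_p(1/\log n)\}.$$
The law of large numbers for the integrable variables $1/\epsilon_i$, with bounded weights, gives (B.12). ∎

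## Appendix C. Proofs of Theorem 3.7 and Proposition 3.8

*Proof of Theorem 3.7.* Work on $\mathcal E_n'$. The tuning conditions give $\sup_{\mathcal D}\chi\to0$, so $C_1\chi\le1/2$ and $\bar F$ is a contraction of $\mathcal D$. The diameter of $\mathcal D$ in $|\cdot|_n$ is at most $C\sqrt n$. Hence
$$|\bar y_k-\bar y_{K_n}|_n\le C2^{-K_n}\sqrt n\le1/n\qquad(k\ge K_n).$$

We claim that, for every $k$, the iterate $y_k$ exists and lies in $\mathcal D$, $u_k$ is safe, and $d_k\le2C_1\delta_n$. This holds for $k=0$. If it holds for $k$, then (B.9) gives
$$\omega_n\|u_{k+1}-\bar u_{\min(k+1,K_n)}\|\le2C_1\delta_n+1/n\le n^{-1/8}.$$
By (B.8), $u_{k+1}$ is safe, and (B.10) completes the induction. We also obtain $\sup_k\|v_k\|\le C_1\kappa_n$.

For $k\ge K_n$, all $u_k$ lie in the convex set $\{u\in\mathcal U:\omega_n\|u-\bar u_{K_n}\|\le n^{-1/8}\}$. On this set, (B.7) and (B.8) give
$$\|\partial\eta_n(u)\|\le\frac Cn\sum_i|r_i(u)|^{-1}\le C\log^2n.$$
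Thus (B.6) holds for $F$ at the pair $y_k,y_{k+1}$, with $\log^2n$ replacing $\log n$ in its second line. Since $\log^2n=o(\omega_n)$ and $\sup_{\mathcal D}\chi\to0$,
$$|y_{k+2}-y_{k+1}|_n\le\tfrac12|y_{k+1}-y_k|_n\qquad(k\ge K_n).$$
The iterates therefore converge.

For the null coordinates we use the normal equations, as in Dai et al. [4]. For $j\in\circ$, (B.2) gives
$$\lambda_{nj}u_{k+1,j}=u_{k,j}^2\{\xi_n(v_k)-A_n(v_k)u_{k+1}\}_j,$$
$$\gamma_{nj}v_{k+1,j}=v_{k,j}^2\{\eta_n(u_{k+1})-\Sigma_{Z,n}v_{k+1}\}_j.$$
The expressions in braces are bounded by $C$ and $C\kappa_n$, uniformly in $k$. This proves (b).

At each step the null coordinates thus shrink by factors at most $C/\lambda_{nj}$ and $C\kappa_n^2/\gamma_{nj}$, so their limits are zero. The estimates of the nonzero coefficients stay within $C\kappa_n/\sqrt n$ of the truth, so their limits are nonzero. This completes (a).

Finally, $\Theta^\alpha(u_k)$ and $\Theta^\beta(v_k)$ tend to the coordinate projections onto $\star$, uniformly in $k$. At such a projection, $R(A,\Theta)$ is $(A_{\star\star})^{-1}$ padded with zeros. Under (D), the expansion (B.12) is uniform in $k$ by Lemma A.2, because every $u_k$ is safe. Substituting it and (B.5) into (B.2) proves (3.4). The covariance (3.5) follows from that of $\Pi$. ∎

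*Proof of Proposition 3.8.* Put $b=n^{-1/6}$. Uniformly in $i$, we have $|\hat\epsilon_i-\epsilon_i|\le O_p(n^{-1/2})(1+|\epsilon_i|)$. The functions $x/(x^2+b^2)$ and $\log(x^2+b^2)$ have Lipschitz constants $b^{-2}$ and $b^{-1}$. Replacing residuals by errors therefore changes their values by $o_p(1)$ in empirical $L^2$ norm.

By dominated convergence, $\log(\epsilon_1^2+b^2)\to\log\epsilon_1^2$ in $L^2$. The law of large numbers then gives the claims for $\nu$ and $\rho$.

The average of $\epsilon_i/(\epsilon_i^2+b^2)$ has variance at most $1/(nb^2)\to0$. To find its mean, let $p_b(x)=b/\{\pi(x^2+b^2)\}$ and use the Poisson formula
$$\log\{(\epsilon_1-t)^2+b^2\}=\int\log(\epsilon_1-x)^2\,p_b(x-t)\,dx.$$
We have
$$\int\frac{|\log(\epsilon_1-x)^2|}{1+x^2}\,dx\le C\log(2+|\epsilon_1|),$$
so $\int|m(x)|(1+x^2)^{-1}dx<\infty$. Differentiating at $t=0$ and applying Fubini's theorem gives
$$-2\,\mathbb E\frac{\epsilon_1}{\epsilon_1^2+b^2}=\int\frac{m(x)-m(0)}x\,\{-xp_b'(x)\}\,dx.$$
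The function $-xp_b'(x)$ is a probability density that concentrates at zero as $b\to0$. For fixed $r>0$, the part of the integral over $|x|>r$ is $O(b)$. By (D), the integral tends to $m'(0)=-2h$. ∎
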